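# Tight Regret Bounds for Targeted Advertising on Social Networks with High-Order Context Tensors

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online targeted advertising when the activation probabilities are given by a tensor of CP rank $R$ with $D$ modes of dimension $d$. In each of $T$ rounds the learner seeds $K$ of $n$ users, observes independent edge-level responses, and earns the number of directly activated users. Let $d\ge3$ and $n^7RDd\le T\le 2^{D/4}$. For $R\ge d^2$ and $n\gtrsim Kd^2\ln n$, we prove that the minimax regret is
$$\big(n\sqrt{d/K}+(nd)^{2/3}\big)\sqrt{RDdT}$$
up to powers of $\ln T$. For networks with $n\gtrsim K^3d^5\ln^4(nT)$, we determine it to the same accuracy for every rank $R\ge2$: it is $n\sqrt{\min(R,d)\,RDdT/K}$. In these regimes, regret linear in the network size is unavoidable for a fixed budget, and a larger budget reduces the regret until it reaches a floor of order $n^{2/3}$. The lower bound uses rank-one tensors as Bloom filters. The matching algorithms are not computationally efficient.

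## 1 Introduction

An advertiser on a social network repeatedly offers a product to a few seed users and watches which of their followers respond. The probability that one user activates another depends on both users, on the product, and on other attributes of the campaign. Choosing seeds while learning these probabilities is a contextual form of online influence maximization (IM).

Idé, Murugesan, Bouneffouf and Abe (2022) model the **activation probability** as the inner product of a rank-one context tensor with an unknown tensor of CP rank $R$. The model allows any number $D$ of feature vectors and has only $RDd$ parameters. For their algorithm `TensorUCB`, they state the regret bound $\tilde O(c\,nDR\sqrt{KdT})$, where the exploration constant $c$ is at least of order $DR\sqrt{Kd}$. They give no lower bound.

The factor $n$ looks like the natural place for an improvement. A seed with $n$ followers returns $n$ independent responses, so its total influence is observed with noise of order $\sqrt n$. One might therefore hope for regret proportional to $\sqrt n$.

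We show that this fails when the number of modes is at least a constant multiple of $\ln T$. The obstacle is *rarity*. A rank-one tensor with many modes can memorize an arbitrary small set of campaigns in which an otherwise useless seed is very effective. One trial reveals such an opportunity, and the remaining responses in that trial do nothing to locate the next one.

We also determine the role of the budget. With $K$ seeds, the learner can spend one seed on a trial at a cost of at most $n/K$, so the regret initially falls as $K^{-1/2}$. It stops falling because a gain can be spread thinly over a team of complementary seeds. A gain $G$ then costs about $G$ to test with the whole team and about $n^2/G^2$ to test member by member. These costs meet at $G=n^{2/3}$.

Our results concern one-step activation with independent responses. The upper and lower bounds match up to powers of $\ln T$ when $d\ge3$, $R\ge2$, $n^7RDd\le T\le2^{D/4}$, $n\gtrsim Kd^2\ln n$, and either the rank or the network is large. Section 6 gives the exact conditions. To our knowledge, no matching bounds for this model have been published.

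## 2 Related work

We draw on three areas.

**Bandit IM.** Wen et al. (2017), Vaswani et al. (2017) and Wu et al. (2019) give upper bounds for linear and factorized activation models. Huang et al. (2022) study a diffusion model that is multilinear in user and content features. Merlis and Mannor (2019) use variance-sensitive smoothness to remove the dependence on the action size for coverage-type rewards. We use that idea in Appendix C.

**Low-rank bandits.** The lower bounds of Jun et al. (2019) and Lu et al. (2021) embed a linear bandit in a low-rank matrix model. Liu, Kang and Lee (2026) prove large-horizon lower bounds for low-rank matrix and tensor single-index bandits. These works have one scalar response per round, so they do not address whether many simultaneous responses help.

**General function classes.** Qin and Zhang (2026) obtain regret $O(\sqrt{mAT\ln|\mathcal F|})$ for contextual semi-bandits with $A$ base arms, actions of size $m$, additive rewards and a function class $\mathcal F$. This is the closest result to ours. Its matching lower bound, like that of Agarwal et al. (2012), is free to choose $\mathcal F$. We must instead fit the hard instance into a given low-rank class, and our rate decreases with the action size.

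Our lower bound combines the one-sided feedback trade-off of apple tasting (Helmbold et al., 2000) with the filter of Bloom (1970). Our upper bounds follow the estimation-to-decisions approach of Foster et al. (2021). They use tempered posteriors (Zhang, 2006), a clipped version of the trace–rank argument of Russo and Van Roy (2016), Exp3 (Auer et al., 2002), and determinant arguments familiar from linear bandits (Abbasi-Yadkori et al., 2011).

## 3 Problem Setting

| symbol | definition |
|---|---|
| $n,\ K,\ T$ | Number of users, seeds per round, and rounds. |
| $D,\ d,\ R$ | Number of modes, mode dimension, and CP rank. |
| $H$ | The parameter count $RDd$. |
| $f(S,p)$ | Expected number of users activated by the seed set $S$. |
| $\tilde O,\ \tilde\Theta$ | Bounds up to a fixed power of $\ln(nTH)$. |

### 3.1 Data model

The learner knows a directed graph $(\mathcal V,\mathcal E)$ with $n$ nodes, user features $x_i\in\mathbb R^d$, and a set of possible contexts $z=(\phi_3,\dots,\phi_D)$ with $\phi_l\in\mathbb R^d$. Every feature vector has norm at most one. For an edge $(i,j)$, put $\phi_1=x_i$, $\phi_2=x_j$ and
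$$p^z_{ij}=\sum_{r=1}^R\prod_{l=1}^D\phi_l^\top w^{l,r}.$$

The unknown array $W=(w^{l,r})$ is *admissible* if $\|w^{l,r}\|\le\sqrt d$, $|\phi_l^\top w^{l,r}|\le1$ and $p^z_{ij}\in[0,1]$ for all edges and contexts. The second condition gives the normalization (A3) of Idé et al. at the true parameters. Sums and products over pairs $(i,j)$ always run over edges.

### 3.2 Minimax regret problem

In round $t$ the learner sees $z_t$ and chooses a set $S_t$ of $K$ nodes. For every edge leaving $S_t$, it observes an independent response $y_{ij}\sim\mathrm{Ber}(p^{z_t}_{ij})$. The expected reward is
$$f(S,p)=\sum_j\Big(1-\prod_{i\in S}(1-p_{ij})\Big).$$
This function satisfies the smoothness and monotonicity conditions (A1) and (A2) of Idé et al., with smoothness constant one. We place no limit on computation and compare with the exact optimum:
$$\mathrm{reg}(S,p)=\max_{|S'|=K}f(S',p)-f(S,p).$$

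For a given graph, user features and context set, take the smallest worst-case value of $\mathbb E\sum_t\mathrm{reg}(S_t,p^{z_t})$ that an algorithm can guarantee over admissible arrays and context sequences. The *minimax regret* $\mathfrak R_T$ is the supremum of this value over graphs, features and context sets.

## 4 Hiding rare events in a low-rank tensor

### 4.1 A search game

A *gadget* with $A$ options, price $c_0$ and gain $G$ has two components. The first is an $n$-node graph whose user features are standard basis vectors and which has at least $K$ *sources*, meaning nodes with outgoing edges. The second is a list of vectors $u^\alpha,v^\alpha\in[0,1]^d$, $0\le\alpha\le A$, defining probabilities
$$p^0_{ij}=(x_i^\top u^0)(x_j^\top v^0),\qquad p^\alpha_{ij}=p^0_{ij}+(x_i^\top u^\alpha)(x_j^\top v^\alpha)\le1\quad(\alpha\ge1).$$
For each set $S$ of $K$ sources, we require numbers $\iota_1(S),\dots,\iota_A(S)\in[0,1]$ that measure how thoroughly $S$ tests each option:

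- **(G1)** $\mathrm{reg}(S,p^0)\ge c_0\sum_{\alpha\ge1}\iota_\alpha(S)$.
- **(G2)** If $\iota_\alpha(S)<1$, then $\mathrm{reg}(S,p^\alpha)\ge G$, and the response laws of $S$ under $p^0$ and $p^\alpha$ satisfy $\mathrm{KL}(P^0_S\|P^\alpha_S)\le\iota_\alpha(S)$.

Given integers $s,L\ge1$, make $s$ tickets labelled with each option. There are $N=\lceil As/2\rceil$ groups of $L$ contexts each. The groups draw distinct tickets uniformly at random. Each group, independently, is *active* with probability $1/2$ and selects one of its contexts uniformly.

The selected context of an active group is *special* and has probabilities $p^\alpha$, where $\alpha$ is the label of the group's ticket. All other contexts have probabilities $p^0$. In each round the context is uniform on the $NL$ possibilities.

**Lemma 1.** *Suppose $c_0\le G\le Kc_0$ and $T\ge256N\max(A,K)$. For some $L$ with $NL\le T$, every algorithm has expected regret at least $2^{-8}\sqrt{c_0GANT}$ in this game.*

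### 4.2 Rank-one tensors as Bloom filters

Spending one rank-one term on each special context would limit $N$ to about $R$. The next lemma lets one term store many of them.

**Lemma 2.** *Let $d\ge3$ and $(nT)^3\le(d-1)^{D-2}$. There is an integer $s_0\in[1,Dd]$ with*
$$s_0=\Omega\big(Dd\,(nT)^{-3/(D-2)}/\ln(nT)\big)$$
*and the following property. The elements $z$ of any finite set $U$ can be given random standard basis vectors $\phi_3(z),\dots,\phi_D(z)$ so that, for each fixed $Z\subseteq U$ with $|Z|\le s_0$, with probability at least $1-|U|(nT)^{-3}$ there are $w^3,\dots,w^D\in\{0,1\}^d$ satisfying*
$$\prod_{l=3}^D\phi_l(z)^\top w^l=\mathbf 1\{z\in Z\}\quad\text{for all }z\in U.$$

### 4.3 Two networks

Put $a=\min(R,d)$ and $b=\min(R,d^2)$. From now on, $C$ denotes a sufficiently large absolute constant.

**Lemma 3.** *Let $R\ge2$, $d\ge3$ and $n\ge CKd^2\ln n$, with $n\ge2$. There are two gadgets, each with $A\le\min(R-1,d^2)$ and $c_0\le G\le Kc_0$, for which respectively*
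$$c_0GA=\Omega(an^2/K)\qquad\text{and}\qquad c_0GA=\Omega\big((a^2b)^{1/3}n^{4/3}\big).$$

In the first gadget an option is one well-connected user. In the second it is a team of $K$ users, and mixing teams is costly because their audiences overlap. Appendix A proves Lemmas 1–3.

## 5 The TensorProbe Algorithm

### 5.1 Predictive distribution

Let $\mathcal F$ be a maximal $\varepsilon_0$-separated set of admissible arrays in the metric $\max_{l,r}\|w^{l,r}-\tilde w^{l,r}\|$, where $\varepsilon_0=1/(RD(nT)^3)$. A volume comparison gives $|\mathcal F|\le(3\sqrt d/\varepsilon_0)^H$. Define
$$\Lambda=H\ln(3\sqrt d/\varepsilon_0)+\ln(nT)=\tilde O(H).$$

Moving the true array to its nearest point in $\mathcal F$ changes each probability by at most $(nT)^{-3}$. It therefore changes the law of the interaction by at most $1/(nT)$ in total variation, and the expected regret by at most 3. So we assume that the true array lies in $\mathcal F$, and write $p^*$ for its probabilities in the current round.

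The algorithm maintains the distribution $\mu_t$ on $\mathcal F$ proportional to the *square root* of the likelihood of the past responses. Let $q$ be the $\mu_t$-mean of the probability vector at the current context. For a probability vector $p$, define
$$\delta=p-q,\qquad \nu_{ij}=q_{ij}+\frac1K,\qquad \varphi_{ij}(p)=\frac{\delta_{ij}^2}{\nu_{ij}+|\delta_{ij}|},\qquad \Phi_S(p)=\sum_{i\in S}\sum_j\varphi_{ij}(p).$$
We write $\Phi_i$ for $\Phi_{\{i\}}$. A round is *uncertain* if the probability of some edge has $\mu_t$-variance above $1/(nK^2)$.

Let $\mathrm{He}(P,Q)=1-\sum_y\sqrt{P(y)Q(y)}$ be the squared Hellinger distance. Let $h_t$ be its expected value between the true response law of $S_t$ and the response law under an independent $W\sim\mu_t$. This expectation, like $\mathbb E_t$ below, is conditional on the past and on $z_t$.

**Lemma 4.** *For any rule of choosing seeds, the following hold.*

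1. *$\mathbb E\sum_th_t\le\Lambda$ and $\mathbb P(\sum_th_t>\Lambda)\le1/(nT)$.*
2. *Seeding the source of an edge with variance above $1/(nK^2)$ gives $h_t\ge1/(2nK^2)$.*
3. *In a round that is not uncertain, $\mathbb E_t\min(1,\Phi_{S_t}(p^*))\le12h_t$.*

The minimum with one is the main difficulty for the upper bound. However surprising a round is, this lemma credits it with only a constant amount of progress.

### 5.2 Small and large prediction errors

Let $\mathcal P$ be the finite set of probability vectors that $\mathcal F$ produces at the current context. The largest amount by which $q$ underestimates a seed set is
$$\Gamma(p)=\max_{|S|=K}\big(f(S,p)-f(S,q)\big)^+.$$
Assume $n\ge36$ and fix a threshold $\Delta\ge6\sqrt n$. Errors below the threshold are handled by randomizing the whole seed set.

**Lemma 5.** *For every $\gamma>0$ there is a distribution $\pi$ on seed sets such that every $p\in\mathcal P$ satisfies*
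$$\mathbb E_{S\sim\pi}\mathrm{reg}(S,p)\le\Gamma(p)\mathbf 1\{\Gamma(p)>\Delta\}+\frac{9d^2\Delta^2}{\gamma}+(\gamma+n)\,\mathbb E_{S\sim\pi}\min(1,\Phi_S(p)).$$

Errors above the threshold can be found with a single seed.

**Lemma 6.** *For every $\tau>0$ there is a distribution $\lambda$ on nodes such that every $p\in\mathcal P$ with $\Gamma(p)>\Delta$ satisfies*
$$\mathbb E_{i\sim\lambda}\min\big(1,\Phi_i(p)/\tau\big)\ge\Gamma(p)/\kappa,\qquad \kappa=Cnd\,(1+K\tau/\Delta)\ln^2n.$$

Each distribution can be found by solving a finite linear program. Appendices B and C prove Lemmas 4–6.

### 5.3 Algorithm summary

> **Algorithm 1: `TensorProbe`.** Input: $\Delta,\gamma,\tau$ and $\rho\in(0,1/2]$. In each round:
>
> 1. Receive $z_t$ and compute $q$.
> 2. If the round is uncertain, seed a set containing the source of an edge of largest variance.
> 3. Otherwise the round is *regular*. Draw $S\sim\pi$. With probability $\rho$, draw a *probe* $i\sim\lambda$ and, unless $i\in S$, substitute it for a uniformly random member of $S$. Seed the resulting set.
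> 4. Observe the responses and update $\mu_t$.

For small rank we use a variant that also learns which nodes are worth probing. It is specified in Appendix D.2.

## 6 Regret analysis

The lower bound applies to every algorithm. Recall that $a=\min(R,d)$, $b=\min(R,d^2)$ and $H=RDd$.

**Theorem 1.** *Let $n,R\ge2$, $d\ge3$, $n\ge CKd^2\ln n$, $T\ge C(K+d^2)H$ and $(nT)^3\le(d-1)^{D-2}$. Then*
$$\mathfrak R_T=\Omega\left(\Big(n\sqrt{a/K}+(a^2b)^{1/6}n^{2/3}\Big)\sqrt{\frac{HT}{(nT)^{3/(D-2)}\ln(nT)}}\right).$$
*This holds with standard basis vectors as features and with i.i.d. uniform contexts.*

The upper bounds hold for all $D\ge3$, all horizons and all context sequences.

**Theorem 2.** *If $n\ge\max(36,d^2)$, then `TensorProbe` with suitable parameters has regret*
$$\tilde O\Big(\big(n\sqrt{d/K}+(nd)^{2/3}\big)\sqrt{HT}+n^2K^2H\Big).$$

**Theorem 3.** *If $R\le d$, $n\ge36$ and $n\ge CK^3d^5\ln^4(nT)$, then the variant in Appendix D.2 has regret*
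$$\tilde O\big(n\sqrt{RHT/K}+n^3d^2H\big).$$

**Corollary.** *Let $n,R\ge2$, $d\ge3$, $n\ge CKd^2\ln n$ and $n^7H\le T\le2^{D/4}$.*

1. *If $R\ge d^2$, or if $R\ge d$ and $K\le(n^2/d)^{1/3}$, then*
$$\mathfrak R_T=\tilde\Theta\Big(\big(n\sqrt{d/K}+(nd)^{2/3}\big)\sqrt{RDdT}\Big).$$
2. *If $n\ge CK^3d^5\ln^4(nT)$, then*
$$\mathfrak R_T=\tilde\Theta\Big(n\sqrt{\min(R,d)\,RDdT/K}\Big).$$

*(Proof)* The range of $T$ gives $(nT)^3\le T^{24/7}\le2^{D-2}$, so Theorem 1 applies with $(nT)^{3/(D-2)}\le2$. Both additive terms in the upper bounds are at most $n^4H\le\sqrt{nHT}$ and are absorbed. Also, $(nd)^{2/3}\le n\sqrt{d/K}$ exactly when $K\le(n^2/d)^{1/3}$. Theorem 2 now gives part 1 and the case $R\ge d$ of part 2. Theorem 3 gives the remaining case. ∎

We can now measure the room for improvement in the bound stated by Idé et al. With their required value of $c$ and an exact seed oracle, it reads $\tilde O(nKD^2R^2d\sqrt T)$. In the setting of part 2 with $R\ge d$, the minimax regret is $\tilde\Theta(nd\sqrt{RDT/K})$. Their expression can thus be lowered by a factor $(KRD)^{3/2}$ and, up to logarithms, by no more. Its powers of $n$, $d$ and $T$ are optimal there. This comparison concerns the stated rate, and we make no claim about the performance of `TensorUCB` itself.

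At the top of the range of horizons, $\ln T$ is comparable to $D$. The dependence on $D$ is therefore informative when $T$ is well below that limit, for example polynomial in the other parameters.

## 7 Concluding remarks

Under the conditions of the corollary, we have determined the regret of IM with context tensors up to logarithmic factors. The cost is governed by rare campaigns that a low-rank tensor can memorize. This keeps the regret linear in $n$ for a fixed budget and produces the $n^{2/3}$ floor for a large one.

Several questions remain. Under the corollary's standing assumptions but outside its two cases, our bounds can differ by a factor of up to $d^{2/3}$, apart from logarithms. The additive terms that force $T\ge n^7H$ have not been optimized. We have not addressed efficient algorithms or cascades of more than one step.

# Appendix

## A Derivation of the lower bound

We may assume that an algorithm seeds only sources. Replacing any other seed by an unused source cannot lower the reward, and the extra responses can be ignored.

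### A.1 The search game

*(Proof of Lemma 1)* Take $L=\lfloor\sqrt{GT/(c_0AN)}\rfloor$. The hypotheses give $L\ge1$ and $NL\le\sqrt{KNT}\le T/16$.

Fix a group and condition on all the draws of the other groups. At least half of the tickets remain. Given that our group is active, each pair $\xi=(z,\alpha)$ of a special context and an option therefore has probability at most $2/(AL)$. Let $\mathbb P_\xi$ be the law of the interaction in that case, and $\mathbb P_0$ the law when the group is inactive. Put
$$X_\xi=\sum_{t:\,z_t=z}\iota_\alpha(S_t).$$
We bound the regret in the rounds whose context belongs to this group.

If $\sum_\xi\mathbb E_0X_\xi\ge AL/64$, then (G1) shows that the inactive case contributes at least $c_0AL/128$.

Otherwise the average of $\mathbb E_0X_\xi$ over the conditional law of $\xi$ is at most $1/32$. Let $E_\xi$ be the event that $X_\xi<1$ and that $z$ occurs at least $T/(2NL)$ times. Since $T/(NL)\ge16$, the Markov and Chebyshev inequalities give
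$$\mathbb P_0(E_\xi)\ge\tfrac34-\mathbb E_0X_\xi.$$

Define $\mathbb Q_\xi$ like $\mathbb P_\xi$, except that responses are drawn from $p^0$ whenever $z_t=z$ and $\iota_\alpha(S_t)=1$. No such round occurs on $E_\xi$, so $\mathbb P_\xi(E_\xi)=\mathbb Q_\xi(E_\xi)$. By (G2) and the chain rule, $\mathrm{KL}(\mathbb P_0\|\mathbb Q_\xi)\le\mathbb E_0X_\xi$. The Pinsker and Jensen inequalities show that the average of $\mathbb P_\xi(E_\xi)$ is at least $\frac34-\frac1{32}-\frac18>\frac12$. On $E_\xi$, every occurrence of $z$ costs at least $G$. So the active case contributes at least $GT/(8NL)$.

Summing over groups, the regret is at least $\min\{c_0ANL/128,\ GT/(8L)\}\ge2^{-8}\sqrt{c_0GANT}$. ∎

### A.2 The filter

*(Proof of Lemma 2)* Put
$$k=\min\{D-2,\lceil3\log_2(nT)\rceil\},\qquad\vartheta=\max\{2,(nT)^{3/(D-2)}\}.$$
Then $\vartheta\le d-1$ and $\vartheta^k\ge(nT)^3$. Form $k$ disjoint bands of $\lfloor(D-2)/k\rfloor$ context modes. A *cell* is a mode together with one of its first $d-1$ coordinates, so each band has $B=\lfloor(D-2)/k\rfloor(d-1)$ cells. The number $s_0=\lfloor B/\vartheta\rfloor\ge B/(2\vartheta)$ has the stated size.

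Each $z$ independently picks a uniform cell in every band. In the mode of a picked cell, its feature is the corresponding basis vector. In all other modes its feature is $\mathbf e_d$.

Given $Z$, set the last coordinate of every $w^l$ to one. Set the cells picked by members of $Z$ to one and all other cells to zero. The product at $z$ is one if all $k$ cells of $z$ are set, and zero otherwise. For $z\in Z$ they are all set. For $z\notin Z$ this has probability at most $(s_0/B)^k\le(nT)^{-3}$. A union bound finishes the proof. ∎

### A.3 The networks

*(Proof of Lemma 3)* In both gadgets, unused nodes are isolated and unspecified features are arbitrary basis vectors.

**Single users.** Let $A=\min(R-1,d-1)$ and $m=\lfloor n/(2K)\rfloor$. There are $K$ default sources with feature $\mathbf e_d$, each joined to its own $m$ targets. For each option $\alpha$ there is one source with feature $\mathbf e_\alpha$, joined to all $Km$ targets. Take $u^0=\frac12\mathbf e_d$ and $u^\alpha=\mathbf e_\alpha$, and let $v^0,\dots,v^A$ be the all-ones vector.

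Default edges have probability $1/2$. The edges of source $\alpha$ have probability one under $p^\alpha$ and zero otherwise. Let $\iota_\alpha(S)$ indicate that $S$ contains source $\alpha$. Then (G1) and (G2) hold with $c_0=m/2$ and $G=Km/2$, which gives $c_0GA=\Omega(an^2/K)$.

**Teams.** Let
$$a'=\min(R-1,d),\qquad M=\min\{\lfloor(R-1)/a'\rfloor,\ d-2\},\qquad A=a'M.$$
Then $a'\ge a/2$ and $A\ge b/4$. Identify the options with pairs $\alpha=(\alpha_1,\alpha_2)\in[a']\times[M]$. There is a team of $K$ sources with feature $\mathbf e_{\alpha_1}$ for each option, and a default team $0$ of $K$ sources. Write $S_\alpha$ for the part of $S$ in team $\alpha$, and put $k(S)=K-\max_\alpha|S_\alpha|$, where the maximum includes team $0$.

The first kind of target penalizes mixed teams. Create $m=\lfloor n/(3K)\rfloor$ layers of $K$ targets with feature $\mathbf e_d$. Join every team to every layer by a perfect matching, with activation probability one. We claim that the matchings can be chosen so that
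$$\text{every }S\text{ misses at least }m\,k(S)/8\text{ of these targets.}\tag{A.1}$$

Choose the matchings independently and uniformly, and fix $S$ with $k(S)=k\ge1$. A given target is missed with probability
$$\prod_\alpha(1-|S_\alpha|/K)\ge k/(4K).$$
Here the largest part of $S$ contributes the factor $k/K$, and we apply $1-x\ge4^{-x}$, valid on $[0,\frac12]$, to the others.

We use the following facts on negative association (Joag-Dev and Proschan, 1983; Dubhashi and Ranjan, 1998). The membership indicators of a uniform subset of fixed size are negatively associated. The property is preserved by independent unions and by nonincreasing functions of disjoint subfamilies. A sum of negatively associated indicators with mean $\mu$ is at most $\mu/2$ with probability at most $\mathrm e^{-\mu/8}$.

The indicators of the missed targets are thus negatively associated, and (A.1) fails for $S$ with probability at most $\mathrm e^{-mk/32}\le n^{-4k}$. At most $n^{3k}$ sets have $k(S)=k$. Since $\sum_{k\ge1}n^{-k}<1$, the claim follows.

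The second kind of target carries the signal. Create blocks $0,\dots,M$ of $Km'$ targets each, where $m'=\lfloor n/(3K(M+1))\rfloor$. Block $0$ has feature $\mathbf e_{d-1}$, and block $\alpha_2\ge1$ has feature $\mathbf e_{\alpha_2}$. Join team $0$ to block $0$ and team $\alpha$ to block $\alpha_2$, giving the members of a team disjoint sets of $m'$ targets. In all we have used at most $n$ nodes. Put
$$\epsilon=\Big(\frac{m}{128Km'^2}\Big)^{1/3}\le(d^2/n)^{1/3}\le\frac16.$$
Let $u^0$ be the all-ones vector and $v^0=(\frac12,\dots,\frac12,\frac12+\epsilon,1)$. Let $u^\alpha=\mathbf e_{\alpha_1}$ and $v^\alpha=2\epsilon\,\mathbf e_{\alpha_2}$. Thus $p^\alpha$ raises exactly the edges from team $\alpha$ to its block, from $\frac12$ to $\frac12+2\epsilon$.

Compare $S$ with the whole of team $0$, and then with the whole of team $\alpha$. Using (A.1), and a union bound for the targets in the blocks, we get
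$$\mathrm{reg}(S,p^0)\ge\frac{m\,k(S)}8+\epsilon m'(K-|S_0|),\qquad \mathrm{reg}(S,p^\alpha)\ge\epsilon m'(K-|S_\alpha|).$$

Set $c_0=G=\epsilon m'K/2$. Define $\iota_\alpha(S)=1$ if $|S_\alpha|>K/2$, and $\iota_\alpha(S)=\min(1,16\epsilon^2m'|S_\alpha|)$ otherwise. Condition (G2) follows from $\mathrm{KL}(\mathrm{Ber}(\frac12)\|\mathrm{Ber}(\frac12+2\epsilon))\le16\epsilon^2$.

Teams without a strict majority contain at most $2k(S)$ seeds in total. Hence
$$c_0\sum_{\alpha\ne0}\iota_\alpha(S)\le G\,\mathbf 1\{|S_0|<K/2\}+32\epsilon^2m'G\,k(S).$$
Our choice of $\epsilon$ makes $32\epsilon^2m'G=m/8$, so (G1) holds. Finally, $G=\Omega((n^2/M)^{1/3})$, and therefore $c_0GA=\Omega((a'^2A)^{1/3}n^{4/3})$. ∎

### A.4 Proof of Theorem 1

Take either gadget and play the search game with $s=s_0\lfloor(R-1)/A\rfloor$. Then $s_0(R-1)/4\le N\le H$, so Lemma 1 applies. Give the $NL\le T$ contexts the random features of Lemma 2, independently of the game.

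For each option $\alpha$, split its special contexts into $\lfloor(R-1)/A\rfloor$ sets of size at most $s_0$. Represent each set by a term $u^\alpha\circ v^\alpha\circ w^3\circ\cdots\circ w^D$. Add the term $u^0\circ v^0\circ\mathbf 1\circ\cdots\circ\mathbf 1$, where $\mathbf 1$ is the all-ones vector. Except with probability $RT(nT)^{-3}\le1/(nT)$, the result is an admissible array of rank at most $R$ that reproduces the game exactly.

Fix features for which the failure probability, taken over the draws of the game, is at most $1/(nT)$. Regret never exceeds $nT$, so the failures contribute at most one to its expectation. Every algorithm therefore has regret at least $2^{-8}\sqrt{c_0GANT}-1$ on some admissible array. Taking the better of the two gadgets proves the theorem. ∎

## B Derivation of the predictive bounds

*(Proof of Lemma 4)* Let $P^W$ and $P^*$ be the response laws of $S_t$ under $W$ and under the truth. The variable
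$$Z_t=\mathbb E_{W\sim\mu_t}\sqrt{P^W(y_t)/P^*(y_t)}$$
satisfies $\mathbb E_tZ_t=1-h_t\le\mathrm e^{-h_t}$. The product $\prod_tZ_t$ telescopes to an average over $\mathcal F$ in which the true array contributes $1/|\mathcal F|$. Hence $\mathbb E\exp(\sum_th_t)\le|\mathcal F|$. The Jensen and Markov inequalities give part 1.

For any statistic $X$, the Cauchy–Schwarz inequality gives
$$(\mathbb E_PX-\mathbb E_QX)^2\le4\,\mathrm{He}(P,Q)\,(\mathbb E_PX^2+\mathbb E_QX^2).\tag{B.1}$$
With $X=y_{ij}-\frac12$, this yields $\mathrm{He}(P^*,P^W)\ge(p^*_{ij}-p^W_{ij})^2/2$. The $\mu_t$-average of the squared difference is at least the variance, which proves part 2.

For part 3, fix $S_t=S$, and put $\delta=p^*-q$ and $\Phi=\Phi_S(p^*)$. Take
$$X=\sum_{i\in S,\,j}c_{ij}(y_{ij}-q_{ij}),\qquad c_{ij}=\frac{\delta_{ij}}{\nu_{ij}+|\delta_{ij}|}.$$
Under $P^*$, the mean of $X$ is $\Phi$ and its variance is at most $\sum c_{ij}^2p^*_{ij}\le\Phi$. Under the mixture $\bar P=\mathbb E_{\mu_t}P^W$, the mean is zero. At most $nK$ edges are observed, so the law of total variance bounds the variance under $\bar P$ by
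$$\sum c_{ij}^2q_{ij}+\frac{nK}{nK^2}\sum c_{ij}^2=\sum c_{ij}^2\nu_{ij}\le\Phi.$$
Now (B.1) gives $\mathrm{He}(P^*,\bar P)\ge\Phi/(4\Phi+8)\ge\min(1,\Phi)/12$. Convexity of $\mathrm{He}$ finishes the proof. ∎

## C Derivation of the sampling distributions

### C.1 Two inequalities

**Lemma 7.** *Let $(\xi,\theta)$ be a random pair in $\mathbb R^k\times\mathbb R^k$, and let $(\xi',\theta')$ be an independent copy. Then*
$$\big(\mathbb E\min(1,|\xi^\top\theta|)\big)^2\le18k\;\mathbb E\min\big(1,(\xi'^\top\theta)^2\big).$$

*(Proof)* Call the two expectations $g$ and $I$, and assume $g>0$. Multiply $\xi$ by a factor in $[-1,1]$, depending on the pair, so that $\xi^\top\theta$ becomes $\min(1,|\xi^\top\theta|)$. This preserves $g$ and does not increase $I$.

Take $N=\lceil8k/g\rceil\le9k/g$ independent copies and form the matrix $(\xi_s^\top\theta_t)_{s,t}$, which has rank at most $k$. Let $X$ be its trace and let $Y=\sum_{s\ne t}\min(1,(\xi_s^\top\theta_t)^2)$. For each off-diagonal entry of absolute value above one, delete one of its two indices. The remaining principal submatrix has trace at least $X-Y$ and squared Frobenius norm at most $X+Y$. The trace of a matrix of rank at most $k$ is at most $\sqrt k$ times its Frobenius norm. By Jensen's inequality,
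$$\mathbb EX-\mathbb EY\le\sqrt{k(\mathbb EX+\mathbb EY)}.$$
If $\mathbb EY\le\mathbb EX/2$, this forces $\mathbb EX\le6k$, whereas $\mathbb EX=Ng\ge8k$. So $N^2I\ge\mathbb EY>Ng/2$, and $I\ge g^2/(18k)$. ∎

For a seed set $S$, let $F_j(p)$ be the $j$-th summand of $f(S,p)$, and put $\Psi_j=\sum_{i\in S}\varphi_{ij}(p)$.

**Lemma 8.** *We have $|F_j(p)-F_j(q)|\le9\min(1,\sqrt{\Psi_j})$. Consequently, $|f(S,p)-f(S,q)|\le9\sqrt{n\Phi_S(p)}$.*

*(Proof)* We may assume $\Psi_j\le1$. Put $s=\sum_{i\in S}\min(p_{ij},q_{ij})$ and $x=\sum_{i\in S}|\delta_{ij}|$. On the segment from $q$ to $p$, each partial derivative of $F_j$ lies in $[0,\mathrm e^{1-s}]$. Therefore
$$|F_j(p)-F_j(q)|\le\mathrm e^{1-s}x.\tag{C.1}$$
By Cauchy–Schwarz, $x^2\le\Psi_j(1+s+2x)$, so $x\le2\Psi_j+\sqrt{\Psi_j(1+s)}$. The right side of (C.1) is thus at most $3\mathrm e\sqrt{\Psi_j}$. Summing over $j$ and using Cauchy–Schwarz gives the second claim. ∎

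For each $p\in\mathcal P$, fix a matrix $\Theta_p$ such that $\delta_{ij}(p)=x_i^\top\Theta_px_j$. One exists because, at a fixed context, both $p$ and $q$ are bilinear in the user features.

By the minimax theorem for finite games, it suffices to prove Lemmas 5 and 6 on average over an arbitrary distribution of $p$, with $\pi$ or $\lambda$ allowed to depend on that distribution. Below, $p'$ is an independent copy of $p$.

### C.2 Small errors

*(Proof of Lemma 5)* Let $S^p$ be an optimal seed set for $p$, and let $\pi$ be the law of $S^{p'}$. Put $I=\mathbb E\min(1,\Phi_{S^{p'}}(p))$. Since $S^p$ and $S^{p'}$ have the same law,
$$\mathbb E\,\mathrm{reg}(S^{p'},p)=\mathbb E\big[f(S^p,p)-f(S^p,q)\big]+\mathbb E\big[f(S^{p'},q)-f(S^{p'},p)\big].\tag{C.2}$$
The second term is at most $9\sqrt{nI}+nI$. To see this, use Lemma 8 when $\Phi_{S^{p'}}(p)\le1$ and the bound $n$ otherwise.

For the first term, put $s_j=\sum_{i\in S^p}q_{ij}$ and define
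$$c_{ij}(p)=\mathrm e^{-s_j}\mathbf 1\{i\in S^p,\ \delta_{ij}(p)>0\}.$$
By monotonicity and (C.1), applied to the coordinatewise maximum of $p$ and $q$,
$$f(S^p,p)-f(S^p,q)\le\mathrm e\sum c_{ij}(p)\delta_{ij}(p).$$

The coefficients satisfy $c_{ij}\le1$ and $\sum c_{ij}^2\nu_{ij}\le\sum_j\mathrm e^{-2s_j}(1+s_j)\le n$. Write $x=\sum c_{ij}(p')|\delta_{ij}(p)|$ and $\Phi=\Phi_{S^{p'}}(p)$. Cauchy–Schwarz gives $x^2\le\Phi(n+x)$, so $x\le2\sqrt{n\Phi}$ whenever $\Phi\le1$. Since $\Delta\ge6\sqrt n$, it follows that
$$\min\big(1,(\mathrm ex/\Delta)^2\big)\le\min(1,\Phi).$$

Apply Lemma 7 in dimension $d^2$ with $\xi=(\mathrm e/\Delta)\sum c_{ij}(p)x_ix_j^\top$ and $\theta=\Theta_p$. The first term of (C.2) is at most
$$\mathbb E\big[\Gamma\mathbf 1\{\Gamma>\Delta\}\big]+\Delta\,\mathbb E\min(1,|\langle\xi,\theta\rangle|)\le\mathbb E\big[\Gamma\mathbf 1\{\Gamma>\Delta\}\big]+d\Delta\sqrt{18I}.$$
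Finally, $d\Delta\sqrt{18I}+9\sqrt{nI}\le6d\Delta\sqrt I\le9d^2\Delta^2/\gamma+\gamma I$. ∎

### C.3 Large errors

*(Proof of Lemma 6)* Here $p$ is distributed on $\{\Gamma>\Delta\}$. Let $S_p$ attain $\Gamma(p)$, and define $\Psi_j(p)$ using $S_p$.

Consider the $\ell=\lceil\log_2n\rceil+1$ levels $g=1,\frac12,\dots,2^{1-\ell}$, and put $J_g(p)=\{j:\Psi_j(p)\ge g^2\}$. Lemma 8 gives
$$\Gamma(p)\le9+18\sum_gg\,|J_g(p)|.$$
Replace $J_g(p)$ by the empty set whenever $g|J_g(p)|<\Delta/(72\ell)$. The discarded terms and the constant 9 total at most $\Delta/2<\Gamma(p)/2$. Hence some level $g$, with $J=J_g$, satisfies
$$g\,\mathbb E|J(p)|\ge\mathbb E\,\Gamma(p)/(36\ell).\tag{C.3}$$

For $i\in S_p$ and $j\in J(p)$, set $\omega_{ij}(p)=\varphi_{ij}(p)/\Psi_j(p)$. For $i\in S_p$ and $J(p)\ne\emptyset$, set
$$\lambda_i(p)=\tau/g^2+\sum_j\omega_{ij}(p).$$
All other values of $\omega_{ij}(p)$ and $\lambda_i(p)$ are zero. A nonempty $J(p)$ has $g|J(p)|\ge\Delta/(72\ell)$, so
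$$\sum_i\lambda_i(p)\le\frac{|J(p)|}g\Big(1+\frac{72\ell K\tau}\Delta\Big).\tag{C.4}$$
Let $\lambda$ be the distribution proportional to $\mathbb E\lambda_i(p')$.

On edges with $\omega_{ij}(p')>0$, put $r_{ij}=\min(1,\delta_{ij}(p)^2/\delta_{ij}(p')^2)$, and let $X_i=\sum_j\omega_{ij}(p')r_{ij}$. The definition of $\varphi$ gives
$$\varphi_{ij}(p)\ge r_{ij}\varphi_{ij}(p')\ge g^2r_{ij}\omega_{ij}(p').$$
Thus $X_i\le\Phi_i(p)/g^2$. Also $X_i\le\lambda_i(p')$. Together these imply
$$X_i\le\lambda_i(p')\min(1,\Phi_i(p)/\tau).\tag{C.5}$$

Fix a target $j$ and let $\theta=\Theta_px_j$. If $j\in J(p)$, draw $i$ with probability $\omega_{ij}(p)$ and put $\xi=x_i/\delta_{ij}(p)$. Otherwise put $\xi=0$. Then $\xi^\top\theta=\mathbf 1\{j\in J(p)\}$, and Lemma 7 in dimension $d$ yields
$$\mathbb E\sum_i\omega_{ij}(p')r_{ij}\ge\mathbb P(j\in J(p))^2/(18d).$$
Summing over $j$ and using Cauchy–Schwarz gives $\mathbb E\sum_iX_i\ge(\mathbb E|J(p)|)^2/(18nd)$. By (C.4) and (C.5),
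$$\mathbb E_p\,\mathbb E_{i\sim\lambda}\min(1,\Phi_i(p)/\tau)\ge\frac{g\,\mathbb E|J(p)|}{18nd\,(1+72\ell K\tau/\Delta)}.$$
By (C.3), the right side is at least $\mathbb E\,\Gamma(p)/\kappa$. ∎

## D Derivation of the upper bounds

### D.1 Proof of Theorem 2

The sum $\sum_{i\in S}[f(S,p)-f(S\setminus\{i\},p)]$ is the expected number of users activated by exactly one seed, so it is at most $n$. A probe therefore costs at most $n/K$ in expectation.

In a regular round, the set drawn from $\pi$ is played unchanged with probability at least $1/2$. Lemma 4 then gives $\mathbb E_\pi\min(1,\Phi_S(p^*))\le24h_t$. Write $\Gamma_t=\Gamma(p^*)$ and
$$\mathcal B=\mathbb E\sum_{t\text{ regular}}\Gamma_t\mathbf 1\{\Gamma_t>\Delta\}.$$
Take $\gamma=d\Delta\sqrt{T/\Lambda}$ and sum Lemma 5 over the regular rounds. The regret is at most
$$3+n\,\mathbb E[\#\text{ non-regular rounds}]+\frac{\rho nT}K+33d\Delta\sqrt{\Lambda T}+24n\Lambda+\mathcal B.\tag{D.1}$$
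By Lemma 4, the expected number of uncertain rounds is at most $2nK^2\Lambda$.

Take $\tau=1$. In a regular round, $\rho\,\mathbb E_{i\sim\lambda}\min(1,\Phi_i(p^*))\le12h_t$, so Lemma 6 gives $\mathcal B\le12\kappa\Lambda/\rho$. Choose
$$\Delta=6(n^2/d)^{1/3},\qquad\rho=\min\Big\{\tfrac12,\sqrt{dK(1+K/\Delta)\Lambda/T}\Big\}.$$
The assumption $n\ge d^2$ ensures $\Delta\ge6\sqrt n$. Now (D.1) is
$$\tilde O\Big(\big(d\Delta+n\sqrt{d/K+d/\Delta}\big)\sqrt{\Lambda T}+n^2K^2\Lambda\Big),$$
which is the claimed bound. ∎

### D.2 Proof of Theorem 3

At every context, $p^*$ lies in one unknown subspace $\mathcal U\subseteq\mathbb R^{\mathcal E}$ of dimension at most $R$. It is spanned by the vectors $\big((x_i^\top w^{1,r})(x_j^\top w^{2,r})\big)_{ij}$. We make the prediction errors stay close to $\mathcal U$, show that $\tilde O(R)$ nodes then suffice to detect the large errors, and use Exp3 to find these nodes.

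For $u\in\mathbb R^{\mathcal E}$, let $u_i$ denote its restriction to the edges leaving $i$. Write $\delta=p^*-q$ for the current error. Keep $\gamma=d\Delta\sqrt{T/\Lambda}$ and set
$$\Delta=\frac n{d\sqrt K},\quad\tau=\frac\Delta K,\quad\rho=\min\Big\{\tfrac12,\sqrt{\frac{KR\Lambda}T}\Big\},\quad\zeta=\sqrt{2d\ln(nT)},\quad M=\lceil21\Lambda\rceil.$$
Then $\Delta\ge6\sqrt n$ and $\kappa=O(nd\ln^2n)$. We make three changes to Algorithm 1.

- **Checks.** Maintain a matrix $V$, initially the identity on $\mathbb R^{\mathcal E}$. Suppose a round is not uncertain and $q^\top V^{-1}q>\eta$, where $\eta=1/(1+36n^2\Lambda)$. Then seed a set containing a uniformly random node and add $qq^\top$ to $V$. Such a round is not regular.
- **Alarms.** Let $\Pi_i$ be the orthogonal projection onto $\{(\theta^\top x_j)_{j:(i,j)\in\mathcal E}:\theta\in\mathbb R^d\}$. A probe $i$ raises an *alarm* if $\|\Pi_i(y_i-q_i)\|\ge2\zeta$. It is then written into the next free slot, if there is one, of a list with $M$ slots.
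- **Probes.** With probability $\rho/2$, draw the probe from $\lambda$. With probability $\rho/2$, probe the node, if any, in a slot $s$ drawn with probability
$$\sigma_s=\frac{\mathrm e^{X_s}}{2\sum_{s'}\mathrm e^{X_{s'}}}+\frac1{2M}.$$
The scores $X_s$ start at zero. An alarm from a probe of the second kind adds $1/(2M\sigma_s)\le1$ to $X_s$.

Inequality (D.1) still holds. We bound its terms in five steps.

**Step 1: checks.** The vectors $q$ have norm at most $n$ and lie in a fixed space of dimension at most $d^2$. Hence $\det V\le(1+Tn^2)^{d^2}$. Each check multiplies $\det V$ by more than $1+\eta$, so there are $\tilde O(n^2d^2\Lambda)$ checks.

We have $\|\delta_i\|^2/3\le\Phi_i(p^*)\le K\|\delta_i\|^2$ and $\|\delta_i\|^2\le n$. In a check, Lemma 4 therefore gives $\|\delta\|^2\le36n^2h_t$.

Suppose $\sum_th_t\le\Lambda$. For a unit vector $u\perp\mathcal U$, we have $u^\top q=-u^\top\delta$ in every round, and so $u^\top Vu\le1/\eta$ throughout. In a regular round,
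$$(u^\top\delta)^2=(u^\top q)^2\le(u^\top Vu)(q^\top V^{-1}q)\le1.$$
Thus $\delta$ is within distance one of $\mathcal U$.

**Step 2: alarms.** Note that $\Pi_i(y_i-q_i)=\delta_i+\Pi_i(y_i-p^*_i)$. Hoeffding's inequality, applied along an orthonormal basis of the range of $\Pi_i$, shows that the second term has norm above $\zeta$ with probability at most $2d(nT)^{-4}$. A probe with $\|\delta_i\|\ge3\zeta$ therefore raises an alarm with probability at least $1/2$.

A probe with $\|\delta_i\|\ge\zeta$ has $\Phi_i(p^*)\ge1$. So the conditional probability $\alpha_t$ of an alarm in round $t$ is at most $12h_t+1/T$. The number $Y$ of alarms satisfies $\mathbb EY\le12\Lambda+1\le M$ and $\mathbb E[2^Y\mathrm e^{-\sum_t\alpha_t}]\le1$. Except with probability $2/(nT)$, we thus have both $\sum_th_t\le\Lambda$ and $Y<M$.

Call a regular round *relevant* if $\Gamma_t>\Delta$, the list has a free slot, and $\delta$ is within distance one of $\mathcal U$. All other rounds contribute at most 2 to $\mathcal B$.

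**Step 3: few marked nodes.** Put $\beta^2=\Delta^2/(2K^2\kappa)$ and $k=\lceil R\log_2(1+n^2)\rceil$. We have $\beta^2=\Omega(n/(K^3d^3\ln^2n))$, so the hypotheses on $n$ and $R$ ensure
$$\beta\ge3\zeta,\qquad(\beta-1)^2\ge1+16k\zeta^2.$$

For the analysis only, we mark some nodes in the list. A relevant round is *covered* if some marked node has $\|\delta_i\|\ge3\zeta$. In an uncovered relevant round, mark the probe if it has $\|\delta_i\|\ge\beta$ and raises an alarm. No node is marked twice.

We claim that at most $k$ nodes are marked. Consider the quadratic form on $\mathcal U$ given by
$$Q(u)=\|u\|^2/n^2+\sum_{i\text{ marked}}\|u_i\|^2.$$
Its determinant can grow by a factor of at most $(1+n^2)^R$ in total. Suppose that at most $k$ nodes are marked and that node $i$ is about to be marked. Let $u$ be the projection of $\delta$ onto $\mathcal U$. The round is relevant and uncovered, so
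$$Q(u)\le1+k(3\zeta+1)^2\le(\beta-1)^2\le\|u_i\|^2.$$
The new mark at least doubles $Q$ in the direction $u$ and decreases it nowhere, so it at least doubles the determinant. Since $2^{k+1}>(1+n^2)^R$, the claim follows.

**Step 4: uncovered rounds.** A node with $\|\delta_i\|<\beta$ has $\Phi_i(p^*)/\tau<\Delta/(2\kappa)$. In a relevant round, Lemma 6 therefore gives
$$\lambda\{i:\|\delta_i\|\ge\beta\}\ge\Gamma_t/(2\kappa).$$
An uncovered relevant round thus produces a mark with probability at least $\rho\Gamma_t/(8\kappa)$. By Step 3, these rounds contribute at most $8\kappa k/\rho=\tilde O(ndR/\rho)$ to $\mathcal B$.

**Step 5: covered rounds.** Let $N_s$ count the regular rounds at whose start slot $s$ holds a node with $\|\delta_i\|\ge3\zeta$. There are at most $k\max_sN_s$ covered rounds.

Since $\mathrm e^x\le1+2x$ on $[0,1]$, each score update multiplies $\sum_s\mathrm e^{X_s}$ by at most $1+2/M$. Hence $\max_sX_s\le\ln M+2Y/M$.

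In a round counted by $N_s$, the increment of $X_s$ lies in $[0,1]$ and has conditional mean at least $\rho/(8M)$. Using $\mathrm e^{-x}\le1-x/2$ on $[0,1]$, we obtain
$$\mathbb E\exp\big(\rho N_s/(16M)-X_s\big)\le1.$$
Summing over $s$ and applying Jensen's inequality gives
$$\mathbb E\max_sN_s\le\frac{16M}\rho(2\ln M+2).$$
As $\Gamma_t\le n$, the covered rounds contribute $\tilde O(nR\Lambda/\rho)$ to $\mathcal B$.

Since $d\le\Lambda$, we conclude that $\mathcal B=\tilde O(nR\Lambda/\rho)$. Substituting into (D.1) bounds the regret by
$$\tilde O\Big(\frac{\rho nT}K+\frac{nR\Lambda}\rho+n\sqrt{\frac{\Lambda T}K}+n^3d^2\Lambda\Big)=\tilde O\big(n\sqrt{RHT/K}+n^3d^2H\big).\qquad∎$$
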